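# STRICT SADDLES ARE THE ONLY OBSTRUCTION: EXPONENT-FREE CONVERGENCE OF STOCHASTIC INEXACT DOUGLAS–RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Client sampling and inexact local solves lead to Douglas–Rachford iterations whose energy decreases only in conditional expectation. A recent finite-length theorem for these iterations assumes a conditional concavity inequality involving the random limiting energy. We determine what can happen without it. For twice continuously differentiable Łojasiewicz objectives, almost every bounded trajectory has finite length unless all its cluster points are strict saddles. A locally polynomial example shows that this exception occurs for every positive relative-error budget. An arbitrarily small Gaussian server perturbation, scaled by the residual and the tolerance, removes the exception. With a suitable summable tolerance schedule, the limit is also second-order critical. The errors may be biased and need only two conditional moments. No parameter restriction depends on the Łojasiewicz exponent. The main theorem contains the earlier one, and its parameter range admits every participation rate in the FedExSplit family.

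## 1 INTRODUCTION

Operator splitting describes federated methods through persistent client states coupled by a consensus constraint. FedDR gives nonconvex stationarity bounds under sampling and inexact solves (Tran-Dinh et al., 2021). Anonymous (2027) collects these errors in one conditional mean-square criterion and derives the FedExSplit (FES) family. Theorem 2.3 of that paper gives finite length under Kurdyka–Łojasiewicz (KL) geometry. It assumes that the corrected energy stays above its limit and satisfies a conditional concavity inequality. This hypothesis is verified there only when the limit is a deterministic lower bound.

Related analyses also restrict the energy process. The deterministic KL argument uses monotone descent (Attouch et al., 2013), and its extensions use pathwise descent up to controlled errors (Qiu et al., 2024; Yang, 2026, Theorem 6). Fest et al. (2026) require the energy to remain eventually above its limit. Zhang (2026, Theorem 4.2) allows expected descent but requires a deterministic limit. Dereich & Kassing (2021) control excursions below each critical level using vanishing steps. We ask what holds with nonvanishing steps, when the energy may cross a random limiting level infinitely often.

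The answer depends on negative curvature. Multiplicative noise can attract iterates to local maxima (Ziyin et al., 2021). In stochastic approximation, sufficiently rich centered noise avoids unstable points (Pemantle, 1990; Mertikopoulos et al., 2020); see Qiu et al. (2026) for weaker excitation conditions. Our setting allows a bias of the same order as the step, and the perturbation may be much smaller than that bias.

Our analysis starts from the forward–backward envelope (FBE) of Themelis et al. (2018) and the envelope estimates of Anonymous (2027). We localize at individual critical levels, as Dereich & Kassing (2021) do. We separate degenerate directions in the spirit of Lyapunov–Schmidt reduction, and follow Pemantle (1990) in using a function that grows in unstable directions. The new ingredients are two local Lyapunov functions whose conditional increments control the *first* power of the residual.

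**Table 1:** Selected sequence-convergence results. Settings differ by row; the second and third rows also cover nonsmooth problems.

| Analysis | Descent | Main additional condition |
|---|---|---|
| Fest et al. (2026) | Expected | Energy eventually above its limit |
| Zhang (2026, Thm. 4.2) | Expected | Deterministic limiting energy |
| Yang (2026, Thm. 6) | Pathwise | Conditional progress of the sampled blocks |
| Anonymous (2027, Thm. 2.3) | Expected | Nonnegative gaps and conditional concavity |
| Theorem 2.2(i) | Expected | $C^2$; one second-order critical cluster point |
| Theorem 2.3(b) | Expected | $C^2$; an arbitrarily small perturbation |

**Contributions.** We show that strict saddles are the only obstruction to finite length for $C^2$ Łojasiewicz objectives, and that an excitation condition removes this obstruction. We verify that condition for a server perturbation and obtain second-order critical limits. We certify FES at every participation rate. Finally, we show that conditional concavity cannot simply be deleted from the earlier theorem.

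## 2 SEQUENCE CONVERGENCE FOR THE ABSTRACT SCHEME

### 2.1 Problem and abstract algorithm

We use the setting of Anonymous (2027). Let $\mathcal H=\mathbb R^{Nd}$ and $\Omega=\{\mathbf 1_N\otimes w:w\in\mathbb R^d\}$. Let $\Pi$ be the orthogonal projector onto $\Omega$ and $Q=I-\Pi$. The task is to minimize $P$ on $\Omega$, or equivalently $\Phi(w)=N^{-1}P(\mathbf 1_N\otimes w)$. The gradient $g=\nabla P$ is $L$-Lipschitz and $\inf\Phi>-\infty$. For $\beta>0$, define

$$M(x)=x+\beta g(x),\qquad e(x)=Qx+\beta\Pi g(x),\qquad \mathcal E(x)=P(x)-\langle g(x),e(x)\rangle+\frac{\|e(x)\|^2}{2\beta}.$$

The zeros of $e$ are the *critical points*, and $\mathcal E$ is the FBE.

Let $x^k$ and $\alpha_k\in[a_0,1]$ be adapted to a filtration $(\mathcal F_k)$, with $a_0>0$ and $\mathbf E|\mathcal E(x^0)|<\infty$. Write $\mathbf E_k,\mathbb P_k$ for conditioning on $\mathcal F_k$, and set $e_k=e(x^k)$, $R_k=\|e_k\|$, $s_k=x^{k+1}-x^k$. The iteration is

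$$M(x^{k+1})=M(x^k)-\alpha_ke_k+\Theta_k,\tag{2.1}$$

with deterministic nonnegative budgets

$$\mathbf E_k\|\Theta_k\|^2\le\rho R_k^2+\varepsilon_k^2,\qquad \|\mathbf E_k\Theta_k\|\le\sigma R_k+\varepsilon_k.\tag{2.2}$$

The first inequality implies the second with $\sigma=\sqrt\rho$, so recording the bias adds no assumption.

### 2.2 Parameter range and stationarity

Throughout, we assume the preceding conditions together with

$$t:=\beta L\le 1/16,\qquad 12(\sigma+t\sqrt\rho)+42\rho<a_0,\tag{2.3}$$

$$\sum_k r_k^{\vartheta}<\infty\ \text{ for some }\vartheta\in(0,1),\qquad r_k:=\sum_{j\ge k}\varepsilon_j^2.\tag{2.4}$$

Any schedule $\varepsilon_k=O(k^{-1-\delta})$ with $\delta>0$ satisfies (2.4).

**Scope of the parameter conditions.** Anonymous (2027, (2.5)) requires $t\le1/16$ and $c_1\sqrt\rho+c_2\rho\le a_0/8$, with $c_1\ge2(1+t)$ and $c_2>0$. Hence $(1+t)\sqrt\rho\le a_0/16$. This gives (2.3) with $\sigma=\sqrt\rho$, because $12/16+42/256<1$. The tail condition of that paper implies (2.4).

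**Proposition 2.1 (Stationarity).** *We have $\sum_k\mathbf E(R_k^2+\|s_k\|^2)<\infty$ and $\mathbf E\sup_k|\mathcal E(x^k)|<\infty$. Almost surely, $\mathcal E(x^k)$ has a finite limit $\mathcal E_\infty$ and every cluster point is critical. If $\Phi$ is coercive, the trajectory is almost surely bounded.*

### 2.3 Nonconvex convergence

Let $z=\mathbf 1_N\otimes w$ be critical. If $P$ is $C^2$ near $z$, we call $z$ *second-order critical* when $\nabla^2\Phi(w)\succeq0$, and a *strict saddle* otherwise. The first class includes degenerate saddles and maxima. We use the Łojasiewicz inequality

$$|\Phi(w')-\Phi(w)|^\theta\le C\|\nabla\Phi(w')\|\quad\text{for }w'\text{ near }w,\tag{2.5}$$

and its one-sided envelope form

$$(\mathcal E(x)-\mathcal E(z))_+^\theta\le C\|e(x)\|\quad\text{for }x\text{ near }z.\tag{2.6}$$

Here $C$ and $\theta\in[1/2,1)$ may depend on the point. Real-analytic functions and $C^1$ semialgebraic functions satisfy (2.5) at every critical point (Łojasiewicz, 1963; Kurdyka, 1998).

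Set $\tau_k=R_k+\varepsilon_k$. The process is *excited* if there are a constant $B$ and numbers $\pi(v)>0$ such that

$$\mathbb P_k\big(\|s_k-\tau_kv\|\le B\tau_k\big)\ge\pi(v)\quad\text{a.s., for every }k\text{ and }v\in\Omega.\tag{2.7}$$

No lower bound on the size of $\pi(v)$ is imposed. A trajectory has *finite length* if $\sum_k(R_k+\|s_k\|)<\infty$. It then converges to a critical point $x^\infty$ with $P(x^\infty)=\mathcal E_\infty$.

**Theorem 2.2 (Convergence from one cluster point).** *Almost surely, the trajectory has finite length whenever it has a cluster point $z$ satisfying one of the following conditions.*

*(i) $P$ is $C^2$ near $z$, the point $z$ is second-order critical, and (2.5) holds there.*

*(ii) $P$ is $C^2$ near $z$, the point $z$ is a strict saddle, and the process is excited.*

*(iii) Inequality (2.6) holds at $z$. Moreover, for some finite, possibly random $M_0$, we have $\mathcal E(x^k)+M_0r_k\ge\mathcal E_\infty$ for all large $k$.*

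Parts (i) and (ii) are the main results. They place no condition on the energy process, and (ii) needs no KL inequality.

Part (iii) contains Theorem 2.3 of Anonymous (2027). The KL hypothesis there implies (2.6) through the bound $\operatorname{dist}(0,\partial\mathcal E(x))\le(\beta^{-1}+L)\|e(x)\|$, which is (B.5) of that paper. Its nonnegative-gap hypothesis gives the second condition in (iii). The concavity inequality and the common exponent are not needed, and one cluster point replaces boundedness.

**Theorem 2.3 (Convergence of the full sequence).** *Suppose $P\in C^2$ and (2.5) holds at every critical point. The following hold almost surely on $\{\liminf_k\|x^k\|<\infty\}$, an event of probability one when $\Phi$ is coercive.*

*(a) The trajectory has finite length, or all its cluster points are strict saddles.*

*(b) If the process is excited, the trajectory has finite length.*

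*(c) If the process is excited, $(\varepsilon_k)$ is nonincreasing, and $\sum_k\varepsilon_k^{4/5}=\infty$, then the limit is second-order critical.*

The schedule $\varepsilon_k=\varepsilon_0(k+1)^{-5/4}$, $\varepsilon_0>0$, satisfies both (2.4) and the tolerance conditions in (c). Critical points need not be isolated or form a manifold.

**Interpretation.** Near a strict saddle, excitation increases a certain nonnegative function by a fixed multiple of $R_k$ in conditional mean, up to summable errors. That function vanishes with the residual, so it cannot absorb an infinite sum of such increases. The size of the multiple is irrelevant, which is why an arbitrarily small perturbation suffices.

## 3 FEDERATED ALGORITHMS UNDER THE ABSTRACT CONDITIONS

### 3.1 A server perturbation

**Proposition 3.1 (Verification of excitation).** *Suppose an update rule proposes $\tilde x^{k+1}$ from the current state $x^k$, with an error satisfying (2.2)–(2.4) for budgets $\rho,\sigma,\tilde\varepsilon_k$. Let $\xi_k\sim\mathcal N(0,I_d)$ be independent of $(\mathcal F_k,\tilde x^{k+1})$, and set*

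$$x^{k+1}=\tilde x^{k+1}+\frac{\nu(R_k+\tilde\varepsilon_k)}{\sqrt{Nd}}\,\mathbf 1_N\otimes\xi_k.\tag{3.1}$$

*There is $\nu_0=\nu_0(a_0,t,\rho,\sigma)>0$ such that, for every $\nu\in(0,\nu_0)$, this process is excited. It satisfies (2.2)–(2.4) with enlarged $\rho,\sigma$ and with $\varepsilon_k$ a constant multiple of $\tilde\varepsilon_k$.*

All clients receive the same shift, so an unselected client can apply it when it next participates. The server must know $R_k$; we do not analyze the cost of obtaining it.

### 3.2 Every participation rate

Let each $f_i$ have an $L$-Lipschitz gradient, and let $\bar x$ be the mean of the blocks of $x$. The two FES variants use the following potentials and anchors.

| Method | Potential $P(x)$ | Anchor $\hat x_i$ |
|---|---|---|
| FES-DR | $\sum_if_i(x_i)$ | $x_i$ |
| FES-MA | $\sum_if_i(\bar x)$ | $\bar x$ |

Let $D_k$ project onto the selected blocks, with $\mathbf E_kD_k=pI$. Unselected states are unchanged. With unit proximal scale, selected states satisfy

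$$x_i^{k+1}+\beta\nabla f_i(x_i^{k+1})=x_i^k+\beta\nabla f_i(\hat x_i^k)-\gamma(e_k)_i+(\eta_k)_i.\tag{3.2}$$

Here $\eta_k=D_k\eta_k$ collects the solver and correction errors.

**Proposition 3.2 (Sampled implementations).** *Let $p\in(0,1]$, $0<\gamma\le1/100$, and $t\le\gamma\sqrt p/100$. Suppose*

$$(\mathbf E_k\|\eta_k\|^2)^{1/2}\le\frac{\gamma p}{100}R_k+\bar\varepsilon_k$$

*with deterministic $\bar\varepsilon_k$. Then both variants satisfy (2.1)–(2.3), with $\alpha_k=a_0=p\gamma$ and $\varepsilon_k$ a constant multiple of $\bar\varepsilon_k$.*

For comparison, exact FES-DR has $\rho=\gamma^2p(1-p)$. The earlier nonconvex parameter condition therefore forces $p\ge256/257$, however small $\beta$ and $\gamma$ are.

**A complete guarantee.** In Proposition 3.2, suppose the $f_i$ are analytic, their average is coercive, and $\bar\varepsilon_k=(k+1)^{-5/4}$. Add (3.1) with small $\nu>0$. By Theorem 2.3, both variants almost surely have finite length and converge to a second-order critical point. No hypothesis on the realized trajectory remains.

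## 4 NONCONVERGENCE ALONG STRICT SADDLES

**Proposition 4.1 (The exception occurs).** *For every $\rho>0$ there is a coercive semialgebraic $P\in C^2(\mathbb R^4)$, polynomial near the origin, with $L\le1/16$ and the following property. Some process (2.1) with $N=\beta=\alpha_k=1$ and $\mathbf E_k\|\Theta_k\|^2\le\rho R_k^2$ is almost surely bounded. With probability at least $1/2$, its cluster set is a nondegenerate segment of strict saddles.*

Near the origin, $P$ is a multiple of $-u^2/2+y^3-3yv^{2m}$ and does not depend on a fourth coordinate $w$. Descent increases $v$ on the sheet $y=v^m$ and decreases it on $y=-v^m$. A short excursion in the unstable coordinate $u$ supplies enough error budget to change sheets, and a rare error then resets $u$. For large $m$, the failure probabilities of successive resets are summable, while the distances travelled are not.

## 5 CONCLUSION

For $C^2$ Łojasiewicz objectives, bounded trajectories of (2.1) can fail to converge only along strict saddles. This failure is possible at every positive relative-error level, and an arbitrarily small server perturbation excludes it for all exponents at once. The constants in (2.3) are not optimized. Parts (i) and (ii) of Theorem 2.2 use continuity of the Hessian; for merely $C^{1,1}$ potentials we claim only part (iii).

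## PROOF GUIDE

| Result | Proof location |
|---|---|
| Descent; Proposition 2.1; local quadratic model | Appendix A |
| Localization; Theorem 2.2(iii) | Appendix B |
| Theorem 2.2(i) | Appendix C |
| Theorems 2.2(ii) and 2.3 | Appendix D |
| Propositions 3.1 and 3.2 | Appendix E |
| Proposition 4.1 | Appendix F |

## A NOTATION AND COMMON ESTIMATES

### A.1 Standing notation

Within one step we omit $k$, write $+$ for the next value, and write $\Delta$ for the increment. Put

$$\chi=R^2+\|s\|^2,\qquad u=s+\beta\Delta g=-\alpha e+\Theta.$$

Since $(1-t)\|s\|\le\|u\|\le(1+t)\|s\|$, condition (2.2) gives

$$\mathbf E_k\chi+\mathbf E_k\|u\|^2\le C(R^2+\varepsilon^2).\tag{A.1}$$

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem, the parameters, the point $z$, and $\theta$. They do not depend on the auxiliary parameters $\eta,\Lambda,\delta,\varrho$ introduced below. Constants $C_*,c_*>0$ may depend on these as well. All constants are deterministic and independent of $k$.

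The exponent in (2.5) or (2.6) can always be increased, so we take $\theta\ge\vartheta$. Set $\omega=1-\theta$ and

$$\kappa_k=r_k^\theta+\varepsilon_k^2r_k^{-\theta},$$

with $\kappa_k=0$ if $r_k=0$. This sequence is summable by (2.4) and $\varepsilon_k^2r_k^{-\theta}\le\int_{r_{k+1}}^{r_k}y^{-\theta}dy$. Also $2\varepsilon_k\le\kappa_k$, so $\sum_k\varepsilon_k<\infty$.

### A.2 Envelope geometry and truncated descent

Let $T(x)=x-e(x)\in\Omega$. Smoothness gives

$$\frac{1-t}{2\beta}\|e(x)\|^2\le\mathcal E(x)-P(T(x))\le\frac{1+t}{2\beta}\|e(x)\|^2.\tag{A.2}$$

Moreover, $\|\Pi g(T(x))\|\le(\beta^{-1}+L)\|e(x)\|$. Applying (2.5) at $T(x)$ and using $2\theta\ge1$ therefore yields

$$|\mathcal E(x)-\mathcal E(z)|^\theta\le C\|e(x)\|\quad\text{near }z.\tag{A.3}$$

Expanding $\mathcal E=P-\langle g,Qx\rangle+\|Qx\|^2/(2\beta)-\beta\|\Pi g\|^2/2$ gives

$$\beta\Delta\mathcal E=\langle e,s-\beta\Delta g\rangle+\beta(\Delta P-\langle g,s\rangle)-\beta\langle\Delta g,Qs\rangle+\tfrac12\|Qs\|^2-\tfrac12\|\beta\Pi\Delta g\|^2.\tag{A.4}$$

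In particular, $|\Delta\mathcal E|\le C\chi$.

**Lemma A.1 (Descent survives truncation).** *There are $a,C_1>0$ and $\delta_0\in(0,1/2]$ such that, for every $\mathcal I\in\mathcal F_{k+1}$,*

$$\mathbf E_k[\Delta\mathcal E\,\mathbf 1_{\mathcal I}]\le-aR^2+C_1\varepsilon^2\quad\text{on }\{\mathbb P_k(\mathcal I^c)\le\delta_0\}.$$

*Proof.* The value $\mathcal E(x^+)$ is the minimum of $P(x^+)+\langle g^+,y-x^+\rangle+\|y-x^+\|^2/(2\beta)$ over $y\in\Omega$. Taking $y=T(x)$ and using smoothness gives

$$\beta\Delta\mathcal E\le\Xi:=\langle e,u\rangle+2tR\|s\|+\tfrac{1+t}2\|s\|^2.$$

We have $\|s\|\le\frac{16}{15}\|u\|$ and

$$\mathbf E_k\|u\|\le(\alpha+\sqrt\rho)R+\varepsilon,\qquad \mathbf E_k\|u\|^2\le(\alpha+2\sigma+\rho)R^2+2\varepsilon R+\varepsilon^2.$$

Hence

$$\mathbf E_k\Xi\le-\frac{59\alpha-497\sigma-480t\sqrt\rho-136\rho}{225}R^2+C(\varepsilon R+\varepsilon^2).$$

By (2.3), the fraction is at least $(59-497/12)a_0/225>a_0/13$. Since $\Xi\ge-R\|u\|$,

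$$\mathbf E_k[\Xi\mathbf 1_{\mathcal I}]\le\mathbf E_k\Xi+R\big(\mathbf E_k\|u\|^2\,\mathbb P_k(\mathcal I^c)\big)^{1/2}.$$

Use (A.1), choose $\delta_0$ small, and apply Young's inequality. □

*Proof of Proposition 2.1.* By (A.1), (A.2), and (A.4), every $\chi_k$ and $\mathcal E(x^k)$ is integrable, by induction. Apply Lemma A.1 without truncation. The process $\mathcal E(x^k)-\inf_\Omega P+C_1r_k$ is a nonnegative supermartingale with decrement at least $aR_k^2$. Thus the energy converges, and $\sum_k\mathbf E\chi_k<\infty$ by (A.1).

The bound $|\Delta\mathcal E|\le C\chi$ gives integrability of the supremum. Since $R_k\to0$, cluster points are critical. If $\Phi$ is coercive, (A.2) bounds $T(x^k)$, and hence $x^k$. □

### A.3 The local quadratic model

Let $z=\mathbf 1_N\otimes w$ be critical, with $P$ of class $C^2$ near $z$. Set

$$K=\beta\nabla^2P(z),\qquad S=I-K,\qquad A=Q+\Pi K=I-\Pi S.$$

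Here $\|K\|\le1/16$. Since $SA=S-S\Pi S$ is symmetric, $A$ is self-adjoint for $\langle x,y\rangle_S=\langle x,Sy\rangle$. It acts on $\Omega$ as $\beta\nabla^2\Phi(w)$, and $QA=Q$, so its remaining eigenvalues equal $1$. Thus $A$ has a negative eigenvalue exactly when $z$ is a strict saddle.

Let $\Pi_0$ be the $S$-orthogonal projector onto $\ker A$. Let $A^\dagger$ invert $A$ on its range and vanish on its kernel. Define

$$q(x)=\langle e(x),A^\dagger e(x)\rangle_S,\qquad c(x)=\|\Pi_0e(x)\|^2.$$

At every step, $|\Delta q|+|\Delta c|\le C\chi$.

Given $\delta\in(0,1)$, choose $\varrho>0$ with $\|\beta\nabla^2P-K\|\le\delta$ on the ball $\mathbb B(z,2\varrho)$. Put $U=\mathbb B(z,\varrho)$ and $\mathcal I=\{\|s\|\le\varrho\}$. On $\{x^k\in U\}\cap\mathcal I$,

$$\beta\Delta g=Ks+O(\delta\|s\|),\qquad \Delta e=As+O(\delta\|s\|).\tag{A.5}$$

Also $\beta(\Delta P-\langle g,s\rangle)=\frac12\langle s,Ks\rangle+O(\delta\|s\|^2)$. Substitute into (A.4) and the definitions of $q,c$, using $A^\dagger A=I-\Pi_0$ and $\Pi_0A=0$. This gives

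$$\begin{aligned}2\beta\Delta\mathcal E&=2\langle e,s\rangle_S+\langle s,As\rangle_S+O(\delta\chi),\\ \Delta q&=2\langle e-\Pi_0e,s\rangle_S+\langle s,As\rangle_S+O(\delta\chi),\\ \Delta c&=O(\delta\chi).\end{aligned}\tag{A.6}$$

## B FROM LOCAL DRIFT TO FINITE LENGTH

### B.1 Localization

The next lemma allows a Lyapunov process of either sign.

**Lemma B.1 (Localization).** *Let $U$ be an open ball, $\mathcal G_k\in\mathcal F_k$, and $(h_k)$ an adapted process with $\mathbf E\sup_k|h_k|<\infty$. Suppose that $c_*>0$, that $(\lambda_k)$ is deterministic, nonnegative and summable, and that*

$$\mathbf E_kh_{k+1}\le h_k-c_*R_k+\lambda_k\quad\text{on }\mathcal G_k\cap\{x^k\in U\}.\tag{B.1}$$

*Then almost surely the trajectory has finite length whenever it has a cluster point in $U$, $h_k\to0$, and $\mathcal G_k$ occurs for all large $k$.*

*Proof.* Put $l_k=R_k+\|s_k\|$. By (A.1) and $\sum\varepsilon_k<\infty$, we may replace $R_k$ by $\mathbf E_kl_k$ in (B.1), after changing $c_*$ and $\lambda_k$.

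Let $U'$ be concentric with $U$, with radius smaller by $r>0$. Let $\mathcal B$ be the event that $x^k\in U'$ infinitely often, $h_k\to0$, $\mathcal G_k$ occurs eventually, and $\sum l_k=\infty$. It suffices to prove $\mathbb P(\mathcal B)=0$ for each rational $r$.

Let $i_n$ be the first $k\ge n$ with $x^k\in U'$. Let $j_n$ be the first $k\ge i_n$ at which $x^k\notin U$ or $\mathcal G_k$ fails. Either time may be infinite. For $\mathcal D\in\mathcal F_m$ and $n\ge m$, the event $\mathcal D\cap\{i_n\le k<j_n\}$ belongs to $\mathcal F_k$. Multiplying (B.1) by its indicator and telescoping gives

$$c_*\mathbf E\Big[\mathbf 1_{\mathcal D}\sum_{i_n\le k<j_n}l_k\Big]\le2\mathbf E\Big[\mathbf 1_{\mathcal D}\sup_{k\ge n}|h_k|\Big]+\sum_{k\ge n}\lambda_k.$$

On $\mathcal B$, the inner sum is at least $r$ for all large $n$: either the trajectory leaves $U$, or the sum is infinite. Fatou's lemma and dominated convergence yield

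$$c_*r\,\mathbb P(\mathcal B\cap\mathcal D)\le2\mathbf E\big[\mathbf 1_{\mathcal D}\limsup_k|h_k|\big].$$

By the monotone class theorem, this extends to all $\mathcal D\in\sigma(\bigcup_m\mathcal F_m)$. For $\mathcal D=\mathcal B$, the right side is zero. □

### B.2 Proof of Theorem 2.2(iii)

If (2.6) holds at a critical point $z$, it holds on a ball $U\ni z$ with rational center and radius. Then $\ell=\mathcal E(z)$ is the largest critical value of $\mathcal E$ in $U$, so $U$ determines $\ell$. By countability, it suffices to fix such a pair $(U,\ell)$, its constants in (2.6), and an integer $M_0\ge2C_1$.

Define

$$V_k=\mathcal E(x^k)-\ell+M_0r_k,\qquad h_k=(V_k)_+^\omega,\qquad \mathcal G_k=\{V_k\ge0,\ \mathbb P_k(V_{k+1}<0)\le\delta_0\}.$$

On $\mathcal G_k$, Lemma A.1 with $\mathcal I=\{V_{k+1}\ge0\}$ gives $\mathbf E_k(V_{k+1})_+\le V_k-aR^2$. If $V_k=0$, then $R=0$ and $h_{k+1}=0$. If $V_k>0$ and $x^k\in U$, then $V_k^\theta\le C(R+r_k^\theta)$, and concavity gives

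$$\mathbf E_k\Delta h\le-\omega aR^2V_k^{-\theta}\le-\frac{c_*R^2}{R+r_k^\theta}\le-c_*(R-r_k^\theta).$$

Thus (B.1) holds, and $\sup_kh_k$ is integrable by Proposition 2.1.

Consider the event that $\mathcal E_\infty=\ell$ and $V_k\ge0$ eventually. There $h_k\to0$, and Lévy's conditional Borel–Cantelli lemma gives $\sum_k\mathbb P_k(V_{k+1}<0)<\infty$ almost surely. Hence $\mathcal G_k$ occurs eventually, and Lemma B.1 applies. □

## C CLUSTER POINTS WITHOUT NEGATIVE CURVATURE

### C.1 A signed desingularizing function

For $y=(F,b)\in\mathbb R^2\setminus\{0\}$, let $\psi(y)=F|y|^{-\theta}$. Then

$$\partial_F\psi=|y|^{-\theta}(1-\theta F^2/|y|^2)\in[\omega|y|^{-\theta},|y|^{-\theta}].$$

Define $n(y)>0$ by $\partial_F\psi(y)=\omega n(y)^{-\theta}$, and put $\psi(0)=n(0)=0$. The function $n$ is positively homogeneous of degree one and smooth away from zero. It is therefore Lipschitz, and $n(y)\asymp|y|$. For $q\ge0$, set

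$$H(y,q)=\psi(y)+(n(y)+q)^\omega-n(y)^\omega.$$

This function is concave in $q$, and its derivatives in $F$ and $q$ agree at $q=0$.

**Lemma C.1 (Increment bounds).** *Let $n=n(y)$, $q,q'\ge0$, and let $\Delta$ denote increments from $(y,q)$ to $(y',q')$. With $D=|\Delta y|+|\Delta q|$,*

$$|\Delta H|\le C\min\{D^\omega,Dn^{-\theta}\},\tag{C.1}$$

*where the second bound is omitted if $n=0$. If $n+q>0$, then*

$$\Delta H\le C\min\{|\Delta y|^\omega,|\Delta y|n^{-\theta}\}+\omega(n+q)^{-\theta}\Delta q.\tag{C.2}$$

*If $\eta>0$ is small enough and $q<\eta n$, then*

$$n^\theta\Delta H\le\omega(\Delta F+\Delta q)+C\eta(|\Delta F|+q+q')+C|\Delta b|+C|\Delta y|\mathbf 1_{\{|\Delta y|>\eta n\}}.\tag{C.3}$$

*Proof.* For $v,v'\ge0$, we have $|v'^\omega-v^\omega|\le\min\{|v'-v|^\omega,|v'-v|v^{-\theta}\}$. The analogous bound for $\psi$ holds up to a constant. Indeed, use the mean value theorem if $|\Delta y|\le|y|/2$, and $|\psi(y)|+|\psi(y')|\le C|\Delta y|^\omega$ otherwise. This proves (C.1).

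For (C.2), first change $q$ and use concavity. Then change $y$ and use (C.1).

Suppose $q<\eta n$, so that $(1-\eta)n^{-\theta}\le(n+q)^{-\theta}\le n^{-\theta}$. If $|\Delta y|>\eta n$, then (C.3) follows from (C.2). Otherwise, with $n'=n(y')$, Taylor's formula and concavity give

$$\begin{aligned}n^\theta\Delta\psi&\le\omega\Delta F+C\eta|\Delta F|+C|\Delta b|,\\ (n'+q')^\omega-n'^\omega&\le\omega(1+C\eta)n^{-\theta}q',\\ (n+q)^\omega-n^\omega&\ge\omega(1-\eta)n^{-\theta}q.\end{aligned}$$

Combining these proves (C.3). □

### C.2 Proof of Theorem 2.2(i)

Fix a deterministic point $z$ as in (i), put $\ell=\mathcal E(z)$, and use Appendix A.3. Since $A$ has no negative eigenvalue, $q\ge0$ and $q+c\asymp R^2$.

We will choose $\eta$ small, then $\Lambda\ge1/\eta$ large, and then $\delta$ small. Thus

$$\zeta:=(\eta\Lambda)^{-1/2}+\Lambda\delta$$

can be made as small as needed in terms of $\eta$. Next choose $\varrho$ as in Appendix A.3, with (A.3) valid on $U$. Finally let $\mathcal G_k=\{R_k\le\bar R\}$, where $\bar R\in(0,1]$ is small. Define

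$$F_k=2\beta(\mathcal E(x^k)-\ell)-q(x^k),\qquad b_k=\Lambda c(x^k)+r_k,\qquad h_k=H\big((F_k,b_k),q(x^k)\big).$$

Note that $\Lambda c+r_k\le Cn$. We verify (B.1) on $\mathcal G_k\cap\{x^k\in U\}$.

**Dominant additive error.** Suppose $\varepsilon\ge\delta R$. If $\varepsilon=0$, then $R=0$, $s=0$, and $\Delta h=0$. Otherwise (C.1) and (A.1) give

$$\mathbf E_k|\Delta h|\le C_*r_k^{-\theta}(R^2+\varepsilon^2)\le C_*\kappa_k.$$

Since $R\le\kappa_k/\delta$, inequality (B.1) follows with $\lambda_k=C_*\kappa_k$.

**Truncation.** From now on, $\varepsilon<\delta R$, so $\mathbf E_k\chi\le CR^2$. On $\mathcal I^c$ we have $\chi>\varrho^2$. Hence (C.1) gives

$$\mathbf E_k[|\Delta h|\mathbf 1_{\mathcal I^c}]\le C_*\mathbf E_k[\chi^\omega\mathbf 1_{\mathcal I^c}]\le C_*R^2.\tag{C.4}$$

In the rest of the one-step estimate, multiply the increments of $y=(F,b)$ and $q$ by $\mathbf 1_{\mathcal I}$. Then $q'=q+\Delta q\ge0$ and $\Delta H=\Delta h\,\mathbf 1_{\mathcal I}$. For small $\bar R$, we have $\mathbb P_k(\mathcal I^c)\le CR^2/\varrho^2\le\delta_0$. With $C_1\delta^2\le a/2$, Lemma A.1 and (A.6) give

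$$\mathbf E_k(\Delta F+\Delta q)\le-\beta aR^2,\qquad |\Delta b|\le C\Lambda\delta\chi,\qquad |\Delta y|\le C\sqrt c\,\|s\|+C\Lambda\delta\chi.\tag{C.5}$$

Also $\mathbf E_k(|\Delta F|+q+q')\le CR^2$. We claim that

$$\mathbf E_k\Delta H\le-\tfrac12\omega\beta a\,R^2(n+q)^{-\theta}.\tag{C.6}$$

Here $n+q>0$ because $R>0$.

**The case $q\ge\eta n$.** We have $c\le CR^2/(\eta\Lambda)$ and $n+q\le CR^2/\eta$. By (C.5),

$$\mathbf E_k|\Delta y|\le C\zeta R^2,\qquad \mathbf E_k\Delta q\le-(\beta a-C\zeta)R^2.$$

Apply (C.2), Jensen's inequality, and $R^{2\omega}\le C\eta^{-\theta}R^2(n+q)^{-\theta}$. This yields

$$\mathbf E_k\Delta H\le\big(-\omega\beta a+C\zeta+C\zeta^\omega\eta^{-\theta}\big)R^2(n+q)^{-\theta}.$$

For $\zeta$ small in terms of $\eta$, we obtain (C.6).

**The case $q<\eta n$.** If $0\le D\le D_1+D_2$, with $D_1,D_2\ge0$ and $v>0$, then

$$D\mathbf 1_{\{D>v\}}\le4D_1^2/v+2D_2.$$

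To see this, treat $D_1\le D_2$ and $D_1>D_2$ separately. Applying it to the last bound in (C.5) gives

$$\mathbf E_k\big[|\Delta y|\mathbf 1_{\{|\Delta y|>\eta n\}}\big]\le C\Big(\frac c{\eta n}+\Lambda\delta\Big)R^2\le C\zeta R^2.$$

By (C.3), $n^\theta\mathbf E_k\Delta H\le(-\omega\beta a+C\eta+C\zeta)R^2$. For small $\eta$ and $\zeta$, this gives (C.6).

**Finite length.** By (A.3),

$$(n+q)^\theta\le C_*\big(|\mathcal E(x^k)-\ell|+R^2+r_k\big)^\theta\le C_*(R+r_k^\theta).$$

Combining this with (C.4) and (C.6) gives

$$\mathbf E_k\Delta h\le-c_*(R-r_k^\theta)+C_*R^2.$$

For small $\bar R$, the last term is at most $c_*R/2$. This proves (B.1).

We have $|h_k|\le C_*(|\mathcal E(x^k)-\ell|+R_k^2+r_k)^\omega$, whose supremum is integrable by Proposition 2.1. By (A.3), every critical point in $U$ has energy $\ell$. A cluster point in $U$ therefore forces $h_k\to0$. Since $R_k\to0$, Lemma B.1 shows that almost every trajectory with a cluster point in $U$ has finite length.

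By the Lindelöf property, countably many such balls cover all points satisfying (i). □

## D CLUSTER POINTS WITH NEGATIVE CURVATURE

### D.1 Growth on an unstable cone

**Lemma D.1 (Growth and entry).** *Let $z$ be a strict saddle and suppose the process is excited. There are an open ball $U\ni z$, constants $\delta\in(0,1)$ and $c_*,C_0>0$, and a continuous function $0\le Y(x)\le C_0\|e(x)\|^{4/5}$ with the following property. For every $M_1\ge1$ there are $\bar\tau,\pi_1>0$ such that, on $\{x^k\in U,\ \tau_k\le\bar\tau\}$, the process $Y_k=Y(x^k)$ satisfies*

$$\mathbf E_kY_{k+1}\ge Y_k+c_*R_k^{4/5}\quad\text{if }Y_k>0\text{ and }\varepsilon_k\le\delta R_k,\tag{D.1}$$

$$\mathbb P_k\big(Y_{k+1}\ge M_1\tau_k^{4/5}\big)\ge\pi_1.\tag{D.2}$$

*Proof.* Use Appendix A.3. For $\Lambda\ge1$, define

$$W=-q-\Lambda c,\qquad Z=\tfrac12\|e\|^2,\qquad Y=(W-Z)_+W^{-3/5},$$

with $Y=0$ when $W\le Z$. As a function of $(W,Z)$ with $Z\ge0$, it is nondecreasing in $W$ and nonincreasing in $Z$. Since $W\le C\|e\|^2$, the stated upper bound holds. We choose $\Lambda,\delta,\varrho,\bar\tau$ in that order and put $\zeta=\Lambda^{-1/2}+\Lambda\delta$.

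**Increments of $W$ and $Z$.** Assume $Y>0$ and $\varepsilon\le\delta R$. Then $\Lambda c\le CR^2$. Work on $\mathcal I$, and let $J=(I+K)^{-1}$. By (A.5), $s=Ju+O(\delta\|s\|)$. Moreover, $\langle s,As\rangle_S=\langle s,Ss\rangle-\|\Pi Ss\|^2\le\langle s,Ss\rangle$. Thus (A.6) gives

$$\begin{aligned}\Delta W&\ge-2\langle e,SJu\rangle-\langle u,SJ^2u\rangle-C\zeta\chi\\ &=\alpha\langle e,SJ(2I-\alpha J)e\rangle-2\langle SJ(I-\alpha J)e,\Theta\rangle-\langle\Theta,SJ^2\Theta\rangle-C\zeta\chi.\end{aligned}$$

These matrices are functions of $K$. The function $(1-x)(1+2x)/(1+x)^2$ is decreasing on $[-1/16,1/16]$, and $0<\alpha\le1$. Hence

$$SJ(2I-\alpha J)\succeq\tfrac{270}{289}I,\qquad \|SJ(I-\alpha J)\|\le\tfrac{17}{15},\qquad \|SJ^2\|\le\tfrac{272}{225}.$$

Next, $e^+=(I-\alpha AJ)e+AJ\Theta+O(\delta\|s\|)$. We have $AJ=Q+(\Pi-Q)KJ$ and $\|KJ\|\le1/15$. Therefore $\|AJ\|\le16/15$ and $\|I-\alpha AJ\|\le1+\alpha/15$.

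Set $W_1=W+0.93\alpha R^2$ and $Z_1=Z+0.07\alpha R^2$. The preceding bounds give

$$W^+\ge W_1+l_1-\Gamma_1,\qquad Z^+\le Z_1+l_2+\Gamma_2.$$

Here $l_1,l_2$ are linear in $\Theta$ with $\mathcal F_k$-measurable coefficient vectors of norms at most $2.3R$ and $1.15R$, respectively. The remainders satisfy $\Gamma_1,\Gamma_2\ge0$ and

$$\Gamma:=\Gamma_1+\Gamma_2=1.875\|\Theta\|^2+C\zeta\chi.$$

**A quadratic lower bound for $Y^+$.** Put $X_1=W_1-Z_1\in(0,W_1]$ and $X=(X_1+l_1-l_2-\Gamma)_+$. If $X>0$, then $W_1+l_1\ge W_1+l_1-\Gamma_1>0$. Monotonicity of $Y$ and convexity of $v\mapsto v^{-3/5}$ give

$$W_1^{3/5}Y^+\ge X(1-0.6\,l_1/W_1).$$

This also holds when $X=0$. We next observe that

$$(X-X_1)l_1\le8R^2\|\Theta\|^2+\Gamma W_1.$$

There are three cases.

- If $l_1\ge0$, use $X-X_1\le|l_1-l_2|$.
- If $-W_1\le l_1<0$, use $X_1-X\le|l_1-l_2|+\Gamma$.
- If $l_1<-W_1$, use $X_1-X\le W_1<|l_1|$.

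Since $W_1\ge R^2/2$, we conclude that on $\mathcal I$,

$$W_1^{3/5}Y^+\ge\Upsilon:=X_1+\Big(1-0.6\frac{X_1}{W_1}\Big)l_1-l_2-12.6\|\Theta\|^2-C\zeta\chi.\tag{D.3}$$

The coefficient is $12.6=1.6\cdot1.875+0.6\cdot16$.

**Conditional growth.** Concavity gives $W^{2/5}\le W_1^{2/5}-0.4W_1^{-3/5}(W_1-W)$. Since $Y\le W^{2/5}-ZW_1^{-3/5}$,

$$W_1^{3/5}Y\le X_1-0.302\,\alpha R^2.$$

Also $\Upsilon\le C(R^2+R\|s\|)$, so $\mathbf E_k[\Upsilon\mathbf 1_{\mathcal I^c}]\le C_*R^3$ for $R\le1$. Use $Y^+\ge0$ on $\mathcal I^c$, together with (D.3) and (2.2). We obtain

$$W_1^{3/5}(\mathbf E_kY^+-Y)\ge\big(0.302a_0-3.45\sigma-12.6\rho-C\zeta-C_*R\big)R^2.$$

By (2.3), $3.45\sigma+12.6\rho<0.3a_0$. For small $\zeta$ and $\bar\tau$, the bracket is at least $a_0/1000$. Since $W_1\le CR^2$, this proves (D.1).

**Entry into the cone.** Choose a unit vector $v\in\Omega$ with $Av=-\lambda v$ and $\lambda>0$. Then $\Pi_0v=0$ and $\langle v,v\rangle_S=1+\lambda$. Regard $W,Z,Y$ as functions of the vector $e$. At $e=v$,

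$$W-Z=(1+\lambda)/\lambda-1/2>0.$$

The function $Y$ is continuous, even, and positively homogeneous of degree $4/5$. Once $\Lambda$ is fixed, it is therefore at least some $y_0>0$ on a ball $O$ centered at $-\lambda v$.

Let $m\ge B+1$. With conditional probability at least $\pi(mv)$, we have $\|s-m\tau v\|\le B\tau$. If $0<\tau\le\varrho/(2m)$, this event lies in $\mathcal I$, and (A.5) gives

$$e^+/(m\tau)=-\lambda v+O\big(\delta+(B+1)/m\big).$$

Take $\delta$ small enough that this vector lies in $O$ for all large $m$. This choice does not depend on $M_1$. Then $Y^+\ge y_0(m\tau)^{4/5}$. Choose $m$ with $y_0m^{4/5}\ge M_1$, and then $\bar\tau\le\varrho/(2m)$. This proves (D.2), which is trivial when $\tau=0$. □

### D.2 Proof of Theorem 2.2(ii)

Apply Lemma D.1 with $M_1=1$. Set $h_k=-Y_k^{5/4}$ and $\mathcal G_k=\{\tau_k\le\bar\tau\}$. Since $|h_k|\le CR_k$, we have $h_k\to0$ and $\mathbf E\sup_k|h_k|<\infty$. On $\mathcal G_k\cap\{x^k\in U\}$ there are three cases.

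- If $\varepsilon>\delta R$, then $\mathbf E_k\Delta h\le CR\le-R+C_*\varepsilon$.
- If $\varepsilon\le\delta R$ and $Y>0$, Jensen's inequality and (D.1) give
$$\mathbf E_k(Y^+)^{5/4}\ge(Y+c_*R^{4/5})^{5/4}\ge Y^{5/4}+c_*^{5/4}R.$$
- If $Y=0$, then (D.2) gives $\mathbf E_k(Y^+)^{5/4}\ge\pi_1R$.

Thus (B.1) holds with $\lambda_k=C_*\varepsilon_k$. Apply Lemma B.1, and cover the strict saddles by countably many of the balls $U$. □

### D.3 Proof of Theorem 2.3

A cluster point exists exactly when $\liminf_k\|x^k\|<\infty$. Parts (a) and (b) therefore follow from Proposition 2.1 and Theorem 2.2(i)–(ii).

For (c), fix a strict saddle and use Lemma D.1 with $M_2=C_0\delta^{-4/5}$ and $M_1=M_2+1$. Define

$$\widehat Y_k=(Y_k-M_2\varepsilon_k^{4/5})_+.$$

Work on $\{x^k\in U,\ \tau_k\le\bar\tau\}$, and recall that $\varepsilon_{k+1}\le\varepsilon_k$. If $\widehat Y_k>0$, then $\varepsilon_k\le\delta R_k$, and (D.1) gives $\mathbf E_k\widehat Y_{k+1}\ge\widehat Y_k+c_*\varepsilon_k^{4/5}$. If $\widehat Y_k=0$, then (D.2) gives $\mathbf E_k\widehat Y_{k+1}\ge\pi_1\varepsilon_k^{4/5}$.

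Let $j_n$ be the first $k\ge n$ with $x^k\notin U$ or $\tau_k>\bar\tau$. Telescoping gives

$$\min\{c_*,\pi_1\}\,\mathbf E\sum_{n\le k<j_n}\varepsilon_k^{4/5}\le\mathbf E\sup_k\widehat Y_k<\infty.$$

The full series diverges, so almost surely $j_n<\infty$ for every $n$. Since $\tau_k\to0$, convergence to a point of $U$ has probability zero. A countable cover of the strict saddles and part (b) complete the proof. □

## E PROOFS FOR THE FEDERATED IMPLEMENTATIONS

Write $|X|_k=(\mathbf E_k\|X\|^2)^{1/2}$.

### E.1 Proof of Proposition 3.1

The map $M$ is $2$-Lipschitz, so the perturbation changes $\Theta_k$ by at most $2\nu(R_k+\tilde\varepsilon_k)$ in $|\cdot|_k$. By Young's inequality, (2.2) holds with

$$\rho'=(1+\nu)(\sqrt\rho+2\nu)^2,\qquad \sigma'=\sigma+2\nu,\qquad \varepsilon_k=C_\nu\tilde\varepsilon_k,$$

where $C_\nu=(1+\nu^{-1})^{1/2}(1+2\nu)$. The strict inequality in (2.3) persists for small $\nu$, and (2.4) is unaffected.

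By Markov's inequality, there is $B$ such that $\|\tilde x^{k+1}-x^k\|\le(B-1)\tau_k$ with conditional probability at least $1/2$. If $\tau_k>0$, then $(R_k+\tilde\varepsilon_k)/\tau_k\in[C_\nu^{-1},1]$. The perturbation divided by $\tau_k$ is thus an isotropic Gaussian on $\Omega$ whose variance lies in a fixed compact subset of $(0,\infty)$. For each $v\in\Omega$, it lies within distance one of $v$ with probability bounded below uniformly in $k$.

Conditional independence gives (2.7). If $\tau_k=0$, then $s_k=0$ and (2.7) is immediate. □

### E.2 Proof of Proposition 3.2

We follow the error decomposition of Anonymous (2027, Appendix E), keeping the centered part separate. Write

$$\Theta_k=\gamma(pI-D_k)e_k+\Theta_k'.$$

The first term is conditionally centered and has $|\cdot|_k$-norm $\gamma\sqrt{p(1-p)}R_k$. For FES-DR, (3.2) gives $\Theta_k'=\eta_k$.

For FES-MA, let $(G_k)_i=\nabla f_i(x_i^{k+1})-\nabla f_i(\bar x^k)$. Then

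$$s_k=-\gamma D_ke_k-\beta D_kG_k+\eta_k,\qquad \Theta_k'=\eta_k-\beta D_kG_k+\beta\Delta g.$$

Smoothness and $\|Qx^k\|\le R_k$ give $\beta|D_kG_k|_k\le t(\sqrt pR_k+|s_k|_k)$. Hence

$$|s_k|_k\le\frac{\sqrt p(\gamma+t)R_k+|\eta_k|_k}{1-t},\qquad |\Theta_k'|_k\le|\eta_k|_k+t\sqrt pR_k+2t|s_k|_k.$$

Since $t\sqrt p\le a_0/100$ and $t\le10^{-4}$, both variants satisfy $|\Theta_k'|_k\le a_0R_k/40+2\bar\varepsilon_k$. It follows that $|\Theta_k|_k\le1.025\gamma\sqrt pR_k+2\bar\varepsilon_k$.

Thus (2.2) holds with $\sigma=a_0/40$, $\rho=1.21\gamma^2p$, and $\varepsilon_k=C\bar\varepsilon_k$. Finally,

$$12(\sigma+t\sqrt\rho)+42\rho\le(0.3+0.002+0.51)a_0<a_0.\qquad\square$$

## F PROOF OF PROPOSITION 4.1

**The potential.** We may assume $\rho\le1/400$. Then both (2.3), with $\sigma=\sqrt\rho$, and the earlier parameter condition hold. Put $\nu=\sqrt{\rho/3}$.

Choose a semialgebraic $C^2$ cutoff $\phi_0$ equal to one on $[-1/4,1/4]^4$ and supported in $[-1/2,1/2]^4$. Choose a convex, coercive, semialgebraic $C^2$ function $\phi_1\ge0$ with bounded Hessian that vanishes exactly on the smaller cube. Piecewise polynomials provide both. For an integer $m\ge2$, set

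$$P(u,y,v,w)=b\big[\phi_0\cdot(-u^2/2+y^3-3yv^{2m})+\phi_1\big].$$

On the larger cube, the polynomial and its first two derivatives are bounded uniformly in $m$. We can therefore fix $b\in(0,1/16]$, independent of $m$, such that $L\le1/16$. Now fix $m$ with

$$m\gamma_0\ge2,\qquad \gamma_0=\frac{\log(1-\nu^2b^2)}{\log(1-b)}>0.$$

Here $e=\nabla P$ and $\Theta=x^+-x+\nabla P(x^+)$. In the smaller cube, on the sheets $y=\iota v^m$ with $\iota=\pm1$ and $v>0$,

$$\nabla P=(-bu,0,-\iota G(v),0),\qquad G(v)=6bm\,v^{3m-1}.$$

Thus $R\ge\max\{b|u|,G(v)\}$.

**Admissible moves.** At each step, set

$$v^+=v+\iota G(v),\qquad y^+=\iota^+(v^+)^m,\qquad w^+=w\pm\nu G(v).$$

The direction of $w$ becomes negative when $w>1/8$ and positive when $w<-1/8$; otherwise it is unchanged. The $w$-component of $\Theta$ has size at most $\nu R$.

If $\iota^+=\iota$, the $(y,v)$-component of $\Theta$ has norm $O(v^{m-1})G(v)\le\nu R$ for small $v$. If $\iota^+=-\iota$, its norm is at most $3v^m$ for small $v$. We allow this switch only when $\nu bu\ge3v^m$, so the bound $\nu R$ still holds.

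The remaining component is $\Theta_u=(1-b)u^+-u$. We use three moves:

- *Growth:* $u^+=u/(1-b)$.
- *Seed:* from $u=0$, set $u^+=\nu G(v)$.
- *Trial:* set $u^+=0$ with probability $\nu^2b^2$, and use growth otherwise.

Each has $\mathbf E_k\Theta_u^2\le\nu^2R^2$. Hence $\mathbf E_k\|\Theta\|^2\le3\nu^2R^2=\rho R^2$.

**Stages.** Start with $u=w=0$, $\iota=1$, and $v=1/j_0$, where $j_0$ is large. Stage $j\ge j_0$ has three phases.

1. Keep $u=0$ until $v\ge2/j$ if $\iota=1$, or until $v\le1/j$ if $\iota=-1$.
2. Seed, and then grow until $\nu bu\ge3v^m$. Switch sheets during one further growth step.
3. Perform trials until $u=0$, which completes the stage, or $u>1/8$, which is a failure.

After a failure, use $\Theta_k=0$ forever. The trajectory is almost surely bounded by Proposition 2.1.

The seed has size $\asymp j^{1-3m}$. During the next $O(\log j)$ steps, $v$ changes by $O(j^{1-3m}\log j)=o(1/j)$. Since $u$ grows geometrically, phases 2 and 3 end within that time. Successive completed stages therefore end with $v=(2+o(1))/j$ and $v=(1+o(1))/j$, alternately. For large $j_0$, all steps up to a failure stay in the smaller cube with $v$ small and positive, as required above.

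**Nonconvergence.** Phase 3 begins with $u=O(j^{-m})$. A failure thus requires at least $(m\log j-O(1))/|\log(1-b)|$ consecutive trials without a reset. Its conditional probability is $O(j^{-m\gamma_0})=O(j^{-2})$. For large $j_0$, no failure occurs with probability at least $1/2$.

On that event, $y,v\to0$, and $u\to0$ almost surely because $R_k\to0$. Stage $j$ moves $v$ by at least $(1+o(1))/j$. Hence $\sum_kG(v_k)=\infty$, while $G(v_k)\to0$. The coordinate $w$ therefore sweeps $[-1/8,1/8]$ infinitely often with vanishing steps.

The cluster set is $\{(0,0,0)\}\times[-1/8,1/8]$. At each of its points the Hessian is $\operatorname{diag}(-b,0,0,0)$, so every cluster point is a strict saddle. □
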